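\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\qi}{\mathsf i}
\newcommand{\qj}{\mathsf j}
\newcommand{\qk}{\mathsf k}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Arg}{Arg}

\title{On the intermediate behavior of parameter-dependent\\ network centrality measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benzi and Klymko showed that walk-based centrality measures tend to degree and eigenvector centrality at the two ends of their parameter range. We study the rankings produced in between. We first prove a converse to their theorem. For any power series with positive coefficients, any finite sequence of rankings of $k$ nodes, changing by one adjacent swap at a time, is followed exactly by the top $k$ nodes of some simple undirected graph. Row sums and diagonal entries can be given different sequences, provided these have the same endpoints. We then show that the largest number of rankings that Katz centrality, total communicability, or resolvent or exponential subgraph centrality can produce on an undirected graph with $n$ nodes is $\Theta(n^3)$. This order is attained by simple graphs of bounded degree. On strongly connected digraphs the maximum remains $\Theta(n^3)$ for the two resolvent measures, but becomes $n^{\Theta(n)}$ for the two exponential ones. In particular, we solve up to a constant factor a problem of Deniskin and Benzi on how often two nodes can exchange places, and we answer their question on digraphs in the negative.
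\end{abstract}

\section{Introduction}
Many widely used methods for ranking the nodes of a network count walks, with a parameter that sets the weight of long walks relative to short ones. Examples are Katz centrality \cite{Katz}, subgraph centrality \cite{ERV,EH}, and total communicability \cite{BK13}. The data seldom dictate a value for the parameter, so one needs to know how much the ranking can depend on it.

Benzi and Klymko \cite{BK15} settled what happens at the ends of the parameter range: for a large class of measures, one obtains degree centrality at one end and eigenvector centrality at the other. They proposed to regard the parameter as interpolating between the two, and their experiments showed a quick transition when the spectral gap is large. The values that they recommend, however, are the intermediate ones, to which the limit theorem does not apply.

Much less is known about this intermediate range. Deniskin and Benzi \cite{DB} proved that the subgraph centralities of two nodes of an undirected graph on $n$ nodes agree for at most $n-1$ parameter values, unless they agree identically. Their computer searches found no simple graph with more than three such values, which suggested that the bound is far too large for $0$--$1$ matrices. They asked for the true maximum, and whether the bound extends to digraphs.

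In this paper we determine which sequences of rankings can occur, and how many rankings a network of given size can have. Theorem \ref{thm:converse} shows that, for a fixed matrix function, the two limits are the only constraint on the top $k$ nodes of a simple undirected graph. Every finite sequence of adjacent swaps can occur between them, even when all subdominant eigenvalues are arbitrarily small relative to the dominant one. Theorem \ref{thm:cubic} concerns the four standard measures based on the resolvent and the exponential. It gives simple graphs of bounded degree in which a constant fraction of all pairs of nodes exchange places a linear number of times, and on which each measure produces $\Omega(n^3)$ different rankings. This is optimal up to the constant. Theorem \ref{thm:directed} shows that no polynomial bound holds for the exponential on digraphs, where a linear number of nodes can pass through all their orderings infinitely often.

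The paper is organized as follows. Sections \ref{sec:back} and \ref{sec:cent} fix the terminology and record the upper bound. Section \ref{sec:aux} contains four technical lemmas. The main results are stated and proved in section \ref{sec:main}, and their scope is discussed in section \ref{sec:disc}. Earlier work is reviewed in section \ref{sec:rel}, and section \ref{sec:concl} concludes.

\section{Background and definitions}\label{sec:back}
A \emph{simple graph} is undirected and unweighted, without loops or multiple edges. Our digraphs are also unweighted and loopless. The adjacency matrix $A$ has $a_{ij}=1$ if there is an edge from $i$ to $j$, and $\lambda_1$ denotes its spectral radius. In the undirected case the eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, and if the graph is connected, $\mathbf q_1$ is the positive unit eigenvector for $\lambda_1$. We write $\one$ for the all-ones vector and $\mathbf e_i$ for the standard basis vectors.

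The complex unit is denoted by $\iota$. For $Z\in\mathbb C$ we put $Z^{(1)}=\operatorname{Re}Z$ and $Z^{(2)}=\operatorname{Im}Z$, and we apply these operations to power series coefficientwise. The principal argument is $\Arg$. The \emph{Borel transform} of $F(z)=\sum_sF_sz^s$ is
\[
\cB F(\beta)=\sum_sF_s\frac{\beta^s}{s!}=\frac1{2\pi\iota}\oint F(z)\,\e^{\beta/z}\,\frac{dz}{z},
\]
where the contour is a circle about $0$ inside the disk of convergence. It takes $(I-zA)^{-1}$ to $\e^{\beta A}$.

\section{Node centrality and rankings}\label{sec:cent}

\subsection{The measures and their limits}
Following \cite{BK15}, let $\mathcal P$ be the class of power series $f(z)=\sum_{s\ge0}c_sz^s$ with all $c_s>0$ and radius of convergence $R\in(0,\infty]$. For $0<t<t^*=R/\lambda_1$, the total $f$-communicability and the $f$-subgraph centrality of node $i$ are
\[
TC_i(t)=[f(tA)\one]_i,\qquad SC_i(t)=[f(tA)]_{ii}.
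\]
The \emph{four standard measures} are the row sums and the diagonal entries of $(I-\alpha A)^{-1}$, for $0<\alpha<1/\lambda_1$, and of $\e^{\beta A}$, for $\beta>0$.

For a connected simple graph with primitive $A$, Theorem 5.1 of \cite{BK15} gives the following for both $TC$ and $SC$. A node of strictly larger degree has the larger score for small $t$. If $f(z)\to\infty$ as $z\to R-$, then a node with a strictly larger entry in $\mathbf q_1$ has the larger score for $t$ near $t^*$.

\subsection{Rankings and ranking paths}
The \emph{ranking} induced by a real vector is the ordering of its indices by value, with ties allowed. It is \emph{strict} if there are no ties. Two rankings \emph{conflict} if they order some pair strictly and in opposite ways. Conflicting rankings remain different however ties are broken.

A \emph{ranking path} on $\{1,\dots,k\}$ consists of strict rankings $\pi_0,\dots,\pi_M$, each obtained from the previous one by swapping two adjacent elements, together with disjoint nondegenerate compact intervals $I_1<\dots<I_M$ in $(0,R)$. Rankings may be repeated. A function $x:(0,R)\to\R^k$ \emph{follows} the path if there are $\tau_l\in I_l$ such that $x(\tau)$ induces $\pi_l$ for all $\tau\in(\tau_l,\tau_{l+1})$ and $0\le l\le M$, where $\tau_0=0$ and $\tau_{M+1}=R$.

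The next bound is essentially contained in \cite[Theorems 2.9 and 2.14]{DB}.

\begin{lem}\label{lem:upper}
Each standard measure produces at most $n^3$ rankings on an undirected graph with $n$ nodes. For the two resolvent measures this also holds on digraphs.
\end{lem}
\begin{proof}
For the resolvent, the difference of two scores is a polynomial of degree at most $n-1$ divided by $\det(I-\alpha A)$. For the exponential of a symmetric matrix, it is a linear combination of at most $n$ real exponentials. In both cases it vanishes identically or has at most $n-1$ zeros (by Rolle's theorem and induction in the second case). Thus the ranking can change only at $(n-1)\binom n2$ points or fewer, and there are at most $n(n-1)^2+1\le n^3$ rankings.
\end{proof}

\section{Auxiliary results}\label{sec:aux}
The first two lemmas of this section are used for Theorem \ref{thm:converse}, and the last two for Theorem \ref{thm:cubic}.

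\subsection{Power series with prescribed rankings}

\begin{lem}\label{lem:series}
Fix $f\in\mathcal P$, $s_0\in\{1,2\}$, a ranking path, and vectors $p,q\in\R^k$ inducing its first and last rankings. There is a finitely supported sequence $(a_s)_{s\ge s_0}$ in $\R^k$, with $a_{s_0}=p$, that has the following property. For every sufficiently small $\vartheta>0$ there is $\eta>0$ such that $\sum_{s\ge s_0}c_s\tau^sm_s$ follows the path whenever $\|m_s-a_s-\vartheta q\|_\infty\le\eta$ for all $s\ge s_0$.
\end{lem}
\begin{proof}
Let $\mathcal C$ be the open convex cone of vectors inducing $\pi_M$, and fix $T\in(0,R)$ to the right of all the $I_l$. Call $y\in C^1([0,T],\R^k)$ \emph{transversal} if $y(0)$ induces $\pi_0$ and the only zeros of the differences $y_i-y_j$, $i\ne j$, are as follows: one simple zero in the interior of each $I_l$, for the pair swapped at step $l$. This is an open condition in $C^1$.

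Start from $y(0)=c_{s_0}p$ and smoothly exchange two adjacent values inside each $I_l$. This gives a function on $[0,3T]$ that is transversal on $[0,T]$ and lies in $\mathcal C$ on $[T,3T]$. By approximating $y'$ uniformly, we may take $y$ to be a polynomial. Put
\[
P(\tau)=y(\tau)+\Bigl(\frac{\tau}{2T}\Bigr)^Sq
\]
with $S>\deg y$ large. Then $P$ is transversal on $[0,T]$. It lies in $\mathcal C$ on $[T,3T]$ by convexity, and on $[3T,\infty)$ because the added term dominates there. Hence $\tau^{-S}P(\tau)$ extends to a continuous map of the compact interval $[T,\infty]$ into $\mathcal C$. Define $a_s$ by $\tau^{s_0}P(\tau)=\sum_s c_s\tau^sa_s$.

Let $x(\tau)=\sum_s c_s\tau^{s-s_0}m_s$. Since $T<R$, we have $x-P=O(\vartheta+\eta)$ in $C^1[0,T]$, so $x$ is transversal when $\vartheta+\eta$ is small. The terms of $x$ of degree at most $S$ form a polynomial whose coefficients are within $O(\vartheta+\eta)$ of those of $P$. By compactness, this polynomial lies in $\mathcal C$ on $[T,\infty)$. Each remaining term lies in $\mathcal C$ if $\eta$ is small compared with $\vartheta$. Thus $x(\tau)\in\mathcal C$ for $T\le\tau<R$.
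\end{proof}

\subsection{Graphs with prescribed walk counts}

\begin{lem}\label{lem:walks}
Let $(a_s)_{s\ge1}$ and $(b_s)_{s\ge2}$ be sequences in $\R^k$ that are eventually equal to the same vector $a_\infty$ and satisfy $a_1=b_2$. Let $\varepsilon,\eta>0$. There are a connected simple graph with $|\lambda_j|\le\varepsilon\lambda_1$ for $j\ge2$, numbers $C,C'>0$, and real numbers $\nu_s,\nu_s'$ such that, for the nodes $i=1,\dots,k$,
\begin{align*}
\bigl|C\lambda_1^{-s}[A^s\one]_i-\nu_s-a_s(i)\bigr|&\le\eta\qquad(s\ge1),\\
\bigl|C'\lambda_1^{-s}[A^s]_{ii}-\nu'_s-b_s(i)\bigr|&\le\eta\qquad(s\ge2).
\end{align*}
Moreover, each of these $k$ nodes strictly exceeds each remaining node in $[A^s\one]_i$ for all $s\ge1$, in $[A^s]_{ii}$ for all $s\ge2$, and in $\mathbf q_1$.
\end{lem}
\begin{proof}
\emph{Step 1: moments.} Choose $S\ge1$ with $a_{r+1}=b_{r+2}=a_\infty$ for $r\ge S$. For small $\rho>0$ let $\mu_l=\rho l/S$, $1\le l\le S$. The Vandermonde systems
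\begin{equation}\label{eq:vand}
a_\infty+\sum_l\mu_l^rx_l=a_{r+1},\qquad a_\infty+\sum_l\mu_l^ry_l=b_{r+2}\qquad(0\le r<S)
\end{equation}
have solutions $x_l,y_l\in\R^k$ of size $O(\rho^{1-S})$. The same equations therefore hold for all $r\ge S$ with a uniform error $O(\rho)$. Fix $\rho<\min\{\varepsilon/2,\,1/(8S+4)\}$ so that this error is at most $\eta/3$.

\emph{Step 2: a finite model.} Let $\Omega$ be a set of $2S+1$ types with the uniform probability measure. Slightly rotating an orthonormal basis of $L^2(\Omega)$ that contains $1$, we get an orthonormal basis $\varphi,u_1,\dots,u_S,v_1,\dots,v_S$ with
\[
0.9\le\varphi\le1.1,\qquad \ip{u_l}1\ne0,\qquad\ip{v_l}1=0.
\]
Let $\cW$ be the operator with kernel
\[
\cW(x,y)=\varphi(x)\varphi(y)+\sum_l\mu_l\bigl(u_l(x)u_l(y)+v_l(x)v_l(y)\bigr).
\]
The sum is at most $(2S+1)\rho\le1/4$ in modulus, so $1/2\le\cW(x,y)\le2$. Put $g_0=\frac12+\sigma\sum_lv_l$, where $\sigma>0$ is so small that $|g_0-\frac12|\le\frac18$. Define $h_1,\dots,h_k$ by
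\[
\ip{h_i}\varphi\ip\varphi1=a_\infty(i),\qquad
\ip{h_i}{u_l}\ip{u_l}1=x_l(i),\qquad
2\sigma\ip{h_i}{v_l}=y_l(i)-x_l(i).
\]
Then $\ip{h_i}{\cW^r1}$ and $2\ip{h_i}{\cW^rg_0}$ are the $i$th entries of the two left-hand sides in \eqref{eq:vand}, for every $r\ge0$. Let $g_i=g_0+\delta h_i$. Since $\|\cW\|=1$, we can fix $\delta>0$ so that $\frac14\le g_i\le\frac34$ and, for all $r\ge0$,
\begin{equation}\label{eq:model}
\begin{split}
\bigl|\delta^{-1}\ip{g_i-g_0}{\cW^r1}-a_{r+1}(i)\bigr|&\le\eta/3,\\
\bigl|\delta^{-1}\bigl(\ip{g_i}{\cW^rg_i}-\ip{g_0}{\cW^rg_0}\bigr)-b_{r+2}(i)\bigr|&\le2\eta/3.
\end{split}
\end{equation}

\emph{Step 3: sampling.} Take $N$ further nodes, divided equally among the types. Independently, join two of them, of types $x$ and $y$, with probability $\cW(x,y)/16$, and join node $i\le k$ to a node of type $x$ with probability $g_i(x)$. For a node $u$ of type $x$ put $g_u=\cW(x,\cdot)/16\le1/8$. Let $\widehat W$ have entries $\cW(x,y)/N$ on the typed nodes, and zero in the first $k$ rows and columns. Its nonzero eigenvalues are those of $\cW$.

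With probability tending to one as $N\to\infty$, the following hold. Any two nodes have a common neighbor. Every node $u$ has $(g_u(x)+o(1))N/|\Omega|$ neighbors of each type $x$, uniformly in $u$, by Hoeffding's inequality. Finally $\|A-\frac N{16}\widehat W\|_2=o(N)$, because $\mathbb E\operatorname{tr}(A-\mathbb EA)^4=O(N^3)$ and $\|\mathbb EA-\frac N{16}\widehat W\|_2=O(\sqrt N)$.

For such graphs $\|A/\lambda_1-\widehat W\|_2\to0$, so eventually $|\lambda_j|\le2\rho\lambda_1$ for $j\ge2$. It follows that $\|(A/\lambda_1)^r-\widehat W^r\|_2\to0$ \emph{uniformly in $r$}. Indeed, this holds for each fixed $r$, and both powers are within $(2\rho)^r$ of their limits as $r\to\infty$. Now use $[A^s\one]_u=(A\mathbf e_u)^TA^{s-1}\one$ and $[A^s]_{uu}=(A\mathbf e_u)^TA^{s-2}A\mathbf e_u$. Uniformly in $u$ and $s$, we obtain
\[
\frac{[A^s\one]_u}{N\lambda_1^{s-1}}=\ip{g_u}{\cW^{s-1}1}+o(1)\quad(s\ge1),\qquad
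\frac{[A^s]_{uu}}{N\lambda_1^{s-2}}=\ip{g_u}{\cW^{s-2}g_u}+o(1)\quad(s\ge3).
\]
Also $[A^2]_{uu}/N=\ip{g_u}1+o(1)$. By \eqref{eq:model} and $a_1=b_2$, the required estimates hold for large $N$, with $C=\lambda_1/(N\delta)$ and $C'=\lambda_1^2/(N\delta)$.

The kernel $\cW$ is positive, and $\omega_r=\ip1{\cW^r1}\ge\ip\varphi1^2\ge0.81$. The two inner products in the last display, with exponent $r$, are at least $\omega_r/4$ and $\omega_r/16$ for $u\le k$, and at most $\omega_r/8$ and $\omega_r/64$ for the other nodes. This proves the comparison of walk counts. Letting $s\to\infty$ gives the comparison in $\mathbf q_1$.
\end{proof}

\subsection{Products of quaternions}
Identify the quaternions with $\R^4$ through the orthonormal basis $1,\qi,\qj,\qk$. Let $\Sigma=\{\qi\pm\qj\pm\qk\}$. Each of its four elements satisfies $\bar\sigma=-\sigma$ and $\sigma^2=-3$. A word in the letters $\Sigma$ is \emph{reduced} if consecutive letters differ. We use the same symbol for a word and for the product of its letters. Put $q_0=1+\qi+\qj+\qk$.

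\begin{lem}\label{lem:quat}
For all large $L$ there are words $w_1,w_2$ of length $\ell=25L$ with the following property. The integers $a_\kappa(\rho)=\ip{\rho w_\kappa q_0}1$, for $\kappa=1,2$ and reduced words $\rho$ of length $L$, are nonzero, and the ratios $a_1(\rho)/a_2(\rho')$ are distinct for distinct pairs $(\rho,\rho')$.
\end{lem}
\begin{proof}
First, distinct reduced words of equal length give nonparallel vectors. This is classical \cite{LPS,DSV}, and we recall the reason. Modulo $3$, the quaternions with integer coordinates form the algebra of $2\times2$ matrices over $\mathbb F_3$. The letters become pairwise nonproportional nonzero nilpotent matrices. Such a matrix has a line as both kernel and image, and is determined up to a scalar by that line. Hence no reduced word vanishes modulo $3$. If distinct reduced words $\rho,\rho'$ of length $L$ were parallel, then $\bar\rho'\rho=\pm3^L$. Cancelling their common initial segment, of length $s<L$, would give a reduced word equal to $\pm3^{L-s}$, a contradiction.

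The set $X=\{wq_0: w\text{ reduced of length }\ell\}$ thus consists of at least $3^\ell$ integer points on the sphere of radius $r=2\cdot3^{\ell/2}$. We bound the number of them in a hyperplane by Jarn\'{\i}k's argument \cite{Jarnik}. Fixing a coordinate that is not constant on the hyperplane places the points on $O(r)$ circles of radius at most $r$. Three integer points on a circle of radius $r'$ span a triangle of area at least $1/2$. This area is the product of the sides divided by $4r'$, so some side has length at least $(2r')^{1/3}$. Each circle therefore contains $O(r^{2/3})$ integer points, and the hyperplane contains $O(r^{5/3})=O(3^{5\ell/6})$ points of $X$. Since $\ell/6=25L/6$, no $2\cdot81^L$ hyperplanes cover $X$ when $L$ is large.

Write $\xi_\kappa=w_\kappa q_0$, so that $a_\kappa(\rho)=\ip{\xi_\kappa}{\bar\rho}$. There are $\frac43\cdot3^L$ reduced words of length $L$. Choose $\xi_1\in X$ orthogonal to none of the vectors $\bar\rho$ and $\bar\rho-\bar\rho'$ with $\rho\ne\rho'$. The numbers $a_1(\rho)$ are then nonzero and distinct. Consequently
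\[
a_1(\rho_1)\bar\rho_2'-a_1(\rho_2)\bar\rho_1'\ne0\qquad\text{whenever }(\rho_1,\rho_1')\ne(\rho_2,\rho_2').
\]
These vectors and the vectors $\bar\rho$ define at most $\frac12(\frac43)^481^L+\frac43\cdot3^L\le2\cdot81^L$ hyperplanes. Choose $\xi_2\in X$ outside all of them.
\end{proof}

\subsection{From the resolvent to the exponential}
We need a saddle point estimate that is uniform over a class of functions.

\begin{lem}\label{lem:saddle}
For $r,M>0$ there are $\delta_0,C>0$ with the following property. Let $N\ge1$ be an integer, let $\psi$ and $g$ be analytic in $|z|<r$ with $|\psi(z)|\le M|z|$ and $|g(z)-1|\le M|z|$, and let $F(z)=z^N\e^{N\psi(z)}$. For $0<\tau\le\delta_0$ and $\beta=N\tau$,
\begin{equation}\label{eq:sad1}
\cB F(\beta)=\frac{\beta^N}{N!}\exp\bigl(N\psi'(0)\tau+\epsilon(\tau)\bigr),\qquad|\epsilon(\tau)|\le C(N\tau^2+\tau),
\end{equation}
where $\epsilon$ is continuous. Moreover, for $\nu=1,2$,
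\begin{equation}\label{eq:sad2}
\Bigl|\frac{\cB(z^\nu gF)(\beta)}{\tau^\nu\,\cB F(\beta)}-1\Bigr|\le C(\tau+N^{-1/2}).
\end{equation}
\end{lem}
\begin{proof}
All constants depend only on $r$ and $M$. By Cauchy's estimates, $\psi'$ and $\psi''$ are bounded on $|z|\le r/2$. For small $\tau$ the map $z\mapsto\tau-z^2\psi'(z)$ is a contraction of the disk $|z-\tau|\le\tau/2$. Its fixed point $\zeta=\tau+O(\tau^2)$ is continuous in $\tau$. Integrating over $z=\zeta\e^{\iota\theta}$ gives
\[
\cB F(\beta)=\zeta^N\e^{N(\psi(\zeta)+\tau/\zeta)}\,\frac1{2\pi}\int_{-\pi}^\pi\e^{Nh(\theta)}d\theta,\qquad
h(\theta)=\iota\theta+\frac\tau\zeta(\e^{-\iota\theta}-1)+\psi(\zeta\e^{\iota\theta})-\psi(\zeta).
\]
The choice of $\zeta$ makes $h(0)=h'(0)=0$. The same holds for $h_0(\theta)=\iota\theta+\e^{-\iota\theta}-1$, and $(h-h_0)''=O(\tau)$. Hence $h-h_0=O(\tau\theta^2)$. Since $\operatorname{Re}h_0\le-\theta^2/5$ on $[-\pi,\pi]$, for small $\tau$ we have
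\[
|\e^{Nh}|\le\e^{-N\theta^2/10},\qquad|\e^{Nh}-\e^{Nh_0}|=O\bigl(N\tau\theta^2\e^{-N\theta^2/10}\bigr).
\]
The last expression has integral $O(\tau N^{-1/2})$, whereas $\frac1{2\pi}\int\e^{Nh_0}d\theta=\e^{-N}N^N/N!\ge N^{-1/2}/\e$. Therefore
\[
\cB F(\beta)=\frac{\beta^N}{N!}\exp\Bigl(N\bigl[\psi(\zeta)+\log(\zeta/\tau)+\tau/\zeta-1\bigr]\Bigr)(1+O(\tau)).
\]
The bracket equals $\psi'(0)\tau+O(\tau^2)$, which proves \eqref{eq:sad1}. For \eqref{eq:sad2}, the integrand is multiplied by $z^\nu g(z)=\tau^\nu(1+O(\tau+|\theta|))$, and $\int(\tau+|\theta|)\e^{-N\theta^2/10}d\theta=O\bigl((\tau+N^{-1/2})N^{-1/2}\bigr)$.
\end{proof}

\section{Intermediate behavior of parameterized centrality measures}\label{sec:main}

\subsection{A converse to the limit theorem}

\begin{theorem}\label{thm:converse}
Let $f\in\mathcal P$ and $0<\varepsilon<1$. Let two ranking paths on $\{1,\dots,k\}$ have the same first ranking and the same last ranking. There is a connected simple graph with $|\lambda_j|\le\varepsilon\lambda_1$ for all $j\ge2$ such that:
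\begin{enumerate}
\item[(i)] the nodes $1,\dots,k$ are strictly above all other nodes in degree, in eigenvector centrality, and in both $TC(t)$ and $SC(t)$ for every $t\in(0,t^*)$;
\item[(ii)] on these nodes, degree induces the first ranking and eigenvector centrality induces the last;
\item[(iii)] on these nodes, $\tau\mapsto TC(\tau/\lambda_1)$ follows the first path and $\tau\mapsto SC(\tau/\lambda_1)$ follows the second.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $p$ and $q$ inducing the first and last rankings. Apply Lemma \ref{lem:series} to the first path with $s_0=1$ and to the second with $s_0=2$, obtaining sequences $(a_s)$ and $(b_s)$. Choose $\vartheta$ and then $\eta$ small enough for both. We also require that all vectors within $\eta$ of $p+\vartheta q$ induce the first ranking, and that all vectors within $\eta$ of $\vartheta q$ induce the last.

The sequences $(a_s+\vartheta q)$ and $(b_s+\vartheta q)$ satisfy the hypotheses of Lemma \ref{lem:walks}. The resulting graph satisfies (i), because all $c_s$ are positive. With $m_s(i)=C\lambda_1^{-s}[A^s\one]_i-\nu_s$, we have
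\[
TC_i(\tau/\lambda_1)-TC_j(\tau/\lambda_1)=C^{-1}\sum_{s\ge1}c_s\tau^s\bigl(m_s(i)-m_s(j)\bigr)\qquad(i,j\le k).
\]
The analogous identity holds for $SC$, with the sum starting at $s=2$. Lemma \ref{lem:series} now gives (iii). Taking $s=1$ and $s\to\infty$ in $m_s(i)-m_s(j)$ gives (ii).
\end{proof}

\subsection{The number of rankings of an undirected network}
The following theorem shows that Lemma \ref{lem:upper} has the right order of magnitude.

\begin{theorem}\label{thm:cubic}
Fix an integer $\Delta\ge12$ and numbers $0<\tau_1<\tau_2<1$. There is $c>0$ such that, for all large $n$, some connected simple graph on $n$ nodes has maximum degree $\Delta$, has $\lambda_1\ge\Delta-1$ and $|\lambda_j|\le12$ for $j\ge2$, and satisfies the following for each of the four standard measures:
\begin{enumerate}
\item[(i)] the measure produces at least $cn^3$ pairwise conflicting rankings;
\item[(ii)] there are at least $cn^2$ pairs of nodes whose score difference changes sign at least $cn$ times.
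\end{enumerate}
For the resolvent measures this happens within $\tau_1/\lambda_1\le\alpha\le\tau_2/\lambda_1$. For the exponential measures it happens at values of $\beta$ of order $n$.
\end{theorem}

The idea is to encode score differences by complex numbers. A chain of $m$ twisted triangles, with $m$ of order $n$, multiplies such a number by $(1+\iota\alpha)^m$, so that it makes $\Omega(m)$ turns as $\alpha$ varies. A tree then passes integer multiples of its real and imaginary parts to $2m$ nodes, whose order changes $\Omega(m^2)$ times in each turn. The ranking of the intermediate nodes records the number of completed turns, which prevents repetitions. Quaternions allow us to choose the multiples without disturbing the closed walk counts of the tree.

\begin{proof}
\emph{Step 1: the graph.} Let $m=3^L$ be the largest power of $3$ not exceeding $n/160$. Put $\ell=25L$ and $J=2m+\ell+L$. Throughout, $n$ is large, so that $J+1\le3m$.

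Take a path $y_0,\dots,y_{2m+\ell}$, and make its last vertex the root of a complete ternary tree of depth $L$. The \emph{layer} of a vertex is its distance from $y_0$. The $m$ leaves of the ternary tree form layer $J$. Give each vertex $v$ of layer greater than $2m$ two labels $\sigma_1(v),\sigma_2(v)\in\Sigma$, as follows. On the path, the word $\sigma_\kappa(y_{2m+\ell})\cdots\sigma_\kappa(y_{2m+1})$ is the word $w_\kappa$ of Lemma \ref{lem:quat}. Below the root, $\sigma_1=\sigma_2$. The children of the root receive three distinct letters, and the children of any other vertex receive the three letters different from its own. Reading upwards from a leaf $v$ gives a reduced word $\rho_v$ of length $L$, and these $m$ words are distinct. Finally, add side vertices $x_j$ for $m<j\le2m$.

Let $Q=\{\pm1,\pm\qi,\pm\qj,\pm\qk\}$. Each letter of $\Sigma$ is a sum of three elements of $Q$, which we call its \emph{terms}. The graph $G_0$ has the nodes $(v,g,\kappa)$, where $v$ is one of the above vertices, $g\in Q$ and $\kappa\in\{1,2\}$. Its edges are:
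\begin{itemize}
\item $(y_{j-1},g,\kappa)\sim(y_j,g,\kappa)$ for $1\le j\le2m$;
\item $(x_j,g,\kappa)\sim(y_j,g,\kappa)$, $\ (x_j,g,2)\sim(y_{j-1},g,1)$ and $(x_j,g,1)\sim(y_{j-1},-g,2)$ for $m<j\le2m$;
\item $(v^-,g,\kappa)\sim(v,hg,\kappa)$ whenever $v$ has layer greater than $2m$, $v^-$ is its parent, and $h$ is a term of $\sigma_\kappa(v)$.
\end{itemize}
Thus $G_0$ is simple, has maximum degree $12$, and has at most $80m\le n/2$ nodes. Let $A_0$ be its adjacency matrix.

To form $G$, join a new node $o$ to the eight nodes $(y_0,g,\kappa)$ with $g\in\{1,\qi,\qj,\qk\}$. Then join $o$ by a path to a new clique on $\Delta$ nodes, choosing the length of the path so that $G$ has $n$ nodes. The side vertices connect the four copies $(\pm g,\kappa)$ of the path $y_0,\dots,y_{2m}$, so $G$ is connected. Its maximum degree is $\Delta$, and $\Delta-1\le\lambda_1\le\Delta$. Subtracting from $A$ the all-ones block on the clique, which has rank one, leaves a matrix with absolute row sums at most $12$. Weyl's inequalities give $|\lambda_j|\le12$ for $j\ge2$.

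\emph{Step 2: walk counts in $G_0$.} We claim that for a node $u$ in layer $j$, both $[A_0^s\one]_u$ and $[A_0^s]_{uu}$ depend only on $j$ and $s$. Divide the nodes into classes: class $j$ is layer $j$, and class $j'$ consists of the nodes over $x_j$. The number of neighbors of a node in any given class depends only on its own class. This proves the claim for row sums.

The map $g\mapsto-g$ is an automorphism of $G_0$, so $A_0$ preserves the functions that are even in $g$ and those that are odd in $g$. The entry $[A_0^s]_{uu}$ is the average of the corresponding diagonal entries of the two restrictions.

On even functions, $A_0$ acts as the adjacency matrix of the quotient by $g\mapsto-g$. This quotient does not depend on the labels, because the terms of every letter are $\qi,\qj,\qk$ up to sign. Its automorphisms include multiplication by elements of $Q/\{\pm1\}$, the exchange of $\kappa=1$ with $\kappa=2$, and the automorphisms of the ternary tree. These act transitively on each layer.

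An odd function has the form $\ip{F_\kappa(v)}g$, with quaternions $F_\kappa(v)$. On these, $A_0$ acts through the scalars $\pm1$ along edges of the first two kinds. Along edges of the third kind it acts through left multiplication by $\sigma_\kappa(v)$ from parent to child, and by $\bar\sigma_\kappa(v)$ from child to parent. Let $U_\kappa(v)=1$ at unlabeled vertices and $U_\kappa(v)=3^{-1/2}\sigma_\kappa(v)U_\kappa(v^-)$ at labeled ones. The orthogonal substitution $F_\kappa(v)=U_\kappa(v)\widetilde F_\kappa(v)$ turns the action into $T\otimes I_4$, where $T$ is a real matrix with entries $0,\pm1,\sqrt3$ that does not depend on the labels. The diagonal blocks of $T^s\otimes I_4$ are scalar, so the substitution leaves them unchanged. Moreover, $T$ commutes with the automorphisms of the ternary tree and with $(\widetilde F_1,\widetilde F_2)\mapsto(-\widetilde F_2,\widetilde F_1)$. The diagonal of $T^s$ is therefore constant on each layer, and the claim follows.

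\emph{Step 3: walks to $o$.} Put $q_\kappa(v)=q_0$ at unlabeled vertices and $q_\kappa(v)=\sigma_\kappa(v)q_\kappa(v^-)$ at labeled ones. Give the node $u=(v,g,\kappa)$ the integer weight
\[
a(u)=\ip{q_\kappa(v)}g,\qquad|a(u)|\le H:=2\cdot3^{(\ell+L)/2}=2m^{13}.
\]
For a complex vector $Z$ indexed by the classes, let $[Z]$ be the real vector with entries $[Z]_u=a(u)Z^{(\kappa)}_{\mathrm{class}(u)}$. Summing over the terms $h$ of a letter $\sigma$, we have
\[
\sum_h\ip q{\bar hg}=\ip{\sigma q}g,\qquad\sum_h\ip{\sigma q}{hg}=3\ip qg.
\]
It follows from the list of edges that $A_0[Z]=[BZ]$, where the nonzero entries of $B$ are
\[
B_{j,j-1}=B_{j,j'}=B_{j',j}=1,\qquad B_{j',j-1}=\iota,\qquad B_{j-1,j'}=-\iota,
\]
and $B_{j-1,j}=1$, $3$ or $9$ according as $j\le2m$, $2m<j\le2m+\ell$ or $j>2m+\ell$. On vectors that are constant on classes, $A_0$ acts by the matrix $\widetilde B$ obtained from $B$ by replacing $\pm\iota$ with $1$, and $B_{j,j-1}$ with $3$ for $j>2m$.

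Since $|q_1(v)|=|q_2(v)|$, the squared norm of $[Z]$ is a positively weighted sum of the squared moduli of the entries of $Z$. Hence $B$ is diagonally similar to a Hermitian matrix of norm at most $\|A_0\|_2\le\min\{12,\lambda_1\}$. The same is true of $\widetilde B$.

Let $B_j$ be the principal submatrix of $B$ on the classes $l$ and $l'$ with $l\ge j$, and put $\gamma_j(z)=[(I-zB_j)^{-1}]_{jj}$. Define $\widetilde\gamma_j$ in the same way from $\widetilde B$. These series have real coefficients, constant term $1$, no linear term, and $s$th coefficient at most $12^s$ in modulus. By the spectral theorem and the entrywise bound $|B|\le\widetilde B$,
\begin{equation}\label{eq:gamma}
0<\gamma_j(\alpha)\le\widetilde\gamma_j(\alpha)\qquad(0<\alpha<1/\lambda_1).
\end{equation}

Let $p_u(z)$ be the generating function of walks from $u$ to $o$ that meet $o$ only at the end. Then $p=z(I-zA_0)^{-1}\mathbf b$, where $\mathbf b$ is the indicator of the neighbors of $o$ in $G_0$. Now $2\mathbf b$ is the indicator of layer $0$ plus $[(1+\iota)\mathbf e_0]$. For $u=(v,g,\kappa)$ in layer $j$, this gives
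\begin{equation}\label{eq:p}
2p_u=E_j+a(u)D_j^{(\kappa)},\qquad E=z(I-z\widetilde B)^{-1}\mathbf e_0,\quad D=(1+\iota)z(I-zB)^{-1}\mathbf e_0.
\end{equation}
For $j\ge1$, the restriction of $D$ to the classes of $B_j$ equals $zD_{j-1}(I-zB_j)^{-1}(\mathbf e_j+\iota\mathbf e_{j'})$, where $\mathbf e_{j'}$ is present only for $m<j\le2m$. Since $B_j\mathbf e_{j'}=\mathbf e_j$, we get $D_j=z(1+\iota z)\gamma_jD_{j-1}$ in that range, and $D_j=z\gamma_jD_{j-1}$ outside it. The same computation applies to $E$. With $k_j=\min\{j-m,m\}$, we obtain for $m\le j\le J$
\begin{equation}\label{eq:DE}
D_j=(1+\iota)z^{j+1}(1+\iota z)^{k_j}\prod_{l=0}^j\gamma_l,\qquad
E_j=3^{\max\{j-2m,0\}}z^{j+1}(1+z)^{k_j}\prod_{l=0}^j\widetilde\gamma_l.
\end{equation}

\emph{Step 4: the scores in $G$.} Let $K_u(z)$ and $R_u(z)$ be the row sum and the diagonal entry of $(I-zA)^{-1}$ at $u$. Splitting walks at their first visit to $o$, and closed walks at their first and last visits, we find for $u$ in $G_0$ that
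\[
K_u=[(I-zA_0)^{-1}\one]_u+p_uK_o,\qquad R_u=[(I-zA_0)^{-1}]_{uu}+p_u^2R_o.
\]
By Step 2 and \eqref{eq:p}, the score of $u=(v,g,\kappa)$ in layer $j$ under any standard measure has the form
\begin{equation}\label{eq:score}
\mu_j(t)+a(u)\,W_j(t)^{(\kappa)}+a(u)^2\,Y_{j,\kappa}(t),
\end{equation}
where $\mu_j$ depends only on the layer. For Katz centrality, $W_j=\frac12K_oD_j$ and $Y_{j,\kappa}=0$. For resolvent subgraph centrality, $W_j=\frac12R_oE_jD_j$ and $Y_{j,\kappa}=\frac14R_o(D_j^{(\kappa)})^2$. For the exponential measures, $W_j$ and $Y_{j,\kappa}$ are the Borel transforms of these series.

We show that for each measure there are a compact parameter interval $\mathcal I$ and a constant $\eta>0$, with $\eta$ independent of $n$, such that the following hold on $\mathcal I$.
\begin{enumerate}
\item[(a)] $W_m$ is a positive multiple of $1+\iota$. For $m<j\le J$ we have $W_j\ne0$ and $|\Arg(W_j/W_{j-1})|<\pi/2$.
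\item[(b)] A continuous argument of $W_J$ increases by at least $\eta m$ from one end of $\mathcal I$ to the other.
\item[(c)] $|Y_{J,\kappa}|\le\e^{-\eta m}|W_J|$ for $\kappa=1,2$.
\end{enumerate}

For the resolvent measures take $\mathcal I=[\tau_1/\lambda_1,\tau_2/\lambda_1]\subset[\tau_1/\Delta,1]$, which has length at least $(\tau_2-\tau_1)/\Delta$. By \eqref{eq:gamma} and \eqref{eq:DE}, $W_j(\alpha)$ is a positive multiple of $(1+\iota)(1+\iota\alpha)^{k_j}$. This gives (a) and (b). For (c), the same two formulas give
\[
\frac{|Y_{J,\kappa}|}{|W_J|}\le\frac{|D_J|}{2E_J}\le\Bigl(\frac{\sqrt{1+\alpha^2}}{1+\alpha}\Bigr)^m.
\]

For the exponential measures take $\mathcal I=[\delta m/2,\delta m]$, with $\delta$ chosen below. Put $\nu=1$ for row sums and $\nu=2$ for diagonal entries. On $|z|<1/(4\Delta)$, each of the functions
\[
\gamma_l,\quad\widetilde\gamma_l,\quad K_o,\quad R_o,\quad1+z,\quad1\pm\iota z
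\]
is within $\frac43\Delta|z|\le\frac13$ of $1$. By \eqref{eq:DE}, $W_j$ is a positive multiple of $(1+\iota)\cB F_j$, where $F_j$ is $z^{N_j}$ times a product of at most $3N_j$ such functions, and $N_j=\nu(j+1)$. Also $F_j/F_{j-1}$ is $z^\nu$ times a product of at most four of them. Lemma \ref{lem:saddle} therefore applies, with constants $\delta_0,C$ depending only on $\Delta$. Fix $\delta\le\delta_0$ with $C\delta\le1/100$. For $j\ge m$ and $0<\beta\le\delta m$ we have $\beta/N_j\le\delta$. Thus $W_j\neq0$ by \eqref{eq:sad1}, and \eqref{eq:sad2} gives the bound on the arguments in (a). The function $\cB F_m$ is real, positive near $0$, and nonzero on $(0,\delta m]$. This completes the proof of (a).

For $j=J$ we have $N=N_J\in[2m,6m]$. On $\mathcal I$, the number $\tau=\beta/N$ is at least $\delta/12$ and increases by at least $\delta/12$. The error in \eqref{eq:sad1} is at most $C(\delta^2m+\delta)\le\delta m/50$. By \eqref{eq:DE}, the coefficient $N\psi'(0)$ equals $\iota m+K_o'(0)$ for row sums and $(1+\iota)m$ for diagonal entries. Its imaginary part is $m$ in both cases. The argument of $W_J$ thus increases by at least $\delta m/12-\delta m/25\ge\delta m/24$, which proves (b).

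Only diagonal entries matter for (c). For these, the real part of $N\psi'(0)$ is $m$, so
\[
|W_J|\ge2^{-1/2}\frac{\beta^N}{N!}\,\e^{\delta m/12-\delta m/50}.
\]
Let $D_J^*$ be the series whose coefficients are conjugate to those of $D_J$. Then $(D_J^{(\kappa)})^2=\frac12D_JD_J^*\pm\frac14(D_J^2+D_J^{*2})$. After multiplication by $R_o$, each of the three products is a constant of modulus $2$ times a function covered by Lemma \ref{lem:saddle}, with the same $N$ and with $N\psi'(0)\in\{0,\pm2\iota m\}$. Hence $|Y_{J,\kappa}|\le\frac12(\beta^N/N!)\,\e^{\delta m/50}$, and (c) follows.

\emph{Step 5: counting rankings.} Fix one of the four measures. By (a),
\[
\Phi_j(t)=\frac\pi4+\sum_{l=m+1}^j\Arg\frac{W_l(t)}{W_{l-1}(t)}\qquad(m\le j\le J)
\]
is a continuous argument of $W_j$ on $\mathcal I$.

For leaves $v,v'$, call $(v,1,1)$ and $(v',1,2)$ a \emph{leaf pair}. By \eqref{eq:score} and (c), their score difference divided by $|W_J|$ is within $2H^2\e^{-\eta m}$ of
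\begin{equation}\label{eq:dial}
a_1(\rho_v)\cos\Phi_J-a_2(\rho_{v'})\sin\Phi_J.
\end{equation}
By Lemma \ref{lem:quat}, these $m^2$ expressions vanish on $m^2$ distinct lines through the origin. The lines are spanned by integer vectors of length at most $\sqrt2H$, so any two make an angle of at least $1/(2H^2)$. They cut the unit circle into $2m^2$ arcs, and different arcs give different sign patterns in \eqref{eq:dial}. On the middle third of an arc, each expression has modulus at least $\sin(1/(6H^2))$. This exceeds $2H^2\e^{-\eta m}$ for large $m$, because $H=2m^{13}$. On the middle thirds, therefore, the leaf pairs are ordered strictly according to the signs of \eqref{eq:dial}.

By (b), the range of $\Phi_J$ contains the interval $(4\pi r,4\pi r+2\pi)$ for at least $\eta m/(4\pi)-2$ integers $r$. For each such $r$ and each arc, select $t\in\mathcal I$ with $\Phi_J(t)$ in that interval and $\e^{\iota\Phi_J(t)}$ in the open middle third of the arc. Each $W_j^{(\kappa)}$, $m\le j\le J$, is analytic, and by \eqref{eq:DE} it is not identically zero. We may therefore assume that none of them vanishes at a selected point.

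Let $t$ and $t'$ be two selected points. If they belong to different arcs, their rankings conflict on a leaf pair. Otherwise they belong to different values of $r$, and $|\Phi_J(t)-\Phi_J(t')|>2\pi$. The difference $\Phi_j(t)-\Phi_j(t')$ is zero for $j=m$ and changes by less than $\pi$ at each step, so its modulus lies in $[\pi/2,3\pi/2]$ for some $j$. Then $W_j(t)$ and $W_j(t')$ lie in different open quadrants, and $W_j^{(\kappa)}$ has opposite signs at $t$ and $t'$ for some $\kappa$. Choose $u=(v,g,\kappa)$ in layer $j$ with $a(u)\ne0$. By \eqref{eq:score}, the scores of $u$ and $(v,-g,\kappa)$ differ by exactly $2a(u)W_j^{(\kappa)}$. Again the rankings conflict.

We have found at least $2m^2(\eta m/(4\pi)-2)$ pairwise conflicting rankings. Since $m>n/480$, this proves (i). For (ii), follow the first passages of $\Phi_J$ through the midpoints of successive arcs. Each of the $m^2$ leaf pairs takes both strict orders during every full turn, and there are $\Omega(m)$ turns.
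\end{proof}

Deniskin and Benzi call a parameter value an \emph{interlacing value} for two nodes if their subgraph centralities agree there without agreeing identically. Theorem \ref{thm:cubic}(ii) and their upper bound answer the quantitative part of \cite[Problem 2]{DB} up to a constant factor.

\begin{cor}
For both exponential and resolvent subgraph centrality, the largest number of interlacing values of two nodes in a simple graph on $n$ nodes is $\Theta(n)$. Equivalently, the smallest simple graph in which two nodes have at least $k$ interlacing values has $\Theta(k)$ nodes.
\end{cor}

\begin{remark}\label{rem:jensen}
For graphs of bounded degree, values of $\beta$ of order $n$ cannot be avoided. For an exponential measure, a score difference that is not identically zero has the form $g(\beta)=\sum_{s\ge s_0}w_s\beta^s/s!$, with integers $|w_s|\le\Delta^s$ and $w_{s_0}\ne0$. The Cayley--Hamilton theorem gives $s_0<n$. The entire function $s_0!\,\beta^{-s_0}g(\beta)$ has modulus at least $1$ at the origin, and at most $\Delta^n\e^{\Delta n}$ on $|\beta|=n$. By Jensen's formula, it has at most $n(\Delta+\log\Delta)/\log(n/b)$ zeros in $|\beta|\le b<n$. A range $(0,b]$ with $b=o(n)$ thus produces only $o(n^3)$ rankings.
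\end{remark}

\subsection{Directed networks}

\begin{theorem}\label{thm:directed}
Let $p=2d+1\ge5$ be prime and let $n\ge6d+1$. There is a strongly connected digraph on $n$ nodes, with distinguished nodes $r_1,\dots,r_d$, for which the following holds. Each of the $d!$ strict rankings of these nodes is induced by the row sums of $\e^{\beta A}$ for arbitrarily large $\beta$. The same is true of the diagonal entries of $\e^{\beta A}$.
\end{theorem}
\begin{proof}
Take nodes $l^+,l^-$ for $1\le l\le2d$, nodes $r_1,\dots,r_d$ and $r'_0,\dots,r'_d$, and a set $X$ of $n-6d-1$ further nodes. Put
\[
N_j=\{(2j)^+\}\cup\{(2l)^-:1\le l\le d,\ l\ne j\}\cup X.
\]
The edges are as follows.
\begin{itemize}
\item $l^\pm\to(l+1)^\pm$ for $l<2d$, and $l^\pm\to(l-1)^\mp$ for $l>1$.
\item The node $1^+$ points to every $r_j$, the node $1^-$ points to every $r_j'$, and every node of $X$ points to $1^+$.
\item Each $r_j$ points to all of $N_j$, and so does $r_j'$ for $j\ge2$. The node $r_0'$ points to $2^+$, and $r_1'$ points to all of $N_1\setminus\{2^+\}$.
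\end{itemize}
The cycles $l^+\to(l+1)^+\to l^-\to(l+1)^-\to l^+$ place all the nodes $l^\pm$ in one strong component. Every other node can reach this component and be reached from it.

Let $x(\beta)=\e^{\beta A}x(0)$, where $x(0)$ is $\one$ or one of the $\mathbf e_{r_j}$. The quantity $\chi=\sum_jx_{r_j}-\sum_jx_{r'_j}$ has derivative zero. It equals $-1$ in the first case and $1$ in the second. The differences $z_l=x_{l^+}-x_{l^-}$ satisfy
\[
z'=Sz+\chi\mathbf e_1,\qquad z(0)=0,
\]
where $S$ is the matrix of order $2d$ whose nonzero entries are $S_{l,l+1}=1$ and $S_{l+1,l}=-1$.

Next, $x_{r_j}'=z_{2j}+y$, where $y$ is the sum of $x$ over $X$ and all the nodes $(2l)^-$. Since $A\mathbf e_{r_j}=\mathbf e_{1^+}$, the function $y$ is the same for all the initial vectors $\mathbf e_{r_j}$. For either measure, then, the score of $r_j$ is a function independent of $j$ plus
\[
\int_0^\beta z_{2j}=\chi\bigl[S^{-2}\e^{\beta S}\mathbf e_1-S^{-2}\mathbf e_1-\beta S^{-1}\mathbf e_1\bigr]_{2j}.
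\]
The vector $S^{-1}\mathbf e_1$ is the indicator of the even indices, and $S^{-2}\mathbf e_1$ vanishes at even indices. Only the first term therefore affects the ranking.

We have $S=\iota VPV^{-1}$, where $V=\operatorname{diag}(\iota^l)$ and $P$ is the adjacency matrix of the path on $2d$ nodes. The eigenvalues of $P$ are $\omega_k=2\cos(k\pi/p)$, $1\le k\le 2d$, with unit eigenvectors $(\sqrt{2/p}\,\sin(lk\pi/p))_l$. Pairing $k$ with $p-k$ gives
\begin{equation}\label{eq:torus}
[S^{-2}\e^{\beta S}\mathbf e_1]_{2j}=(-1)^{j+1}\frac4p\sum_{k=1}^d\sin\frac{2\pi jk}p\cdot\frac{\sin(k\pi/p)}{\omega_k^2}\,\sin(\beta\omega_k).
\end{equation}
The matrix $(\sin(2\pi jk/p))_{j,k=1}^d$ is invertible, since its square is $\frac p4I$. Thus \eqref{eq:torus} is an invertible linear image of the vector $(\sin\beta\omega_k)_{k=1}^d$.

Up to signs and order, $\omega_1,\dots,\omega_d$ are the numbers $\zeta^k+\zeta^{-k}$, $1\le k\le d$, where $\zeta=\e^{2\pi\iota/p}$. They are linearly independent over $\mathbb Q$, because $\zeta,\dots,\zeta^{p-1}$ are. By Kronecker's theorem, the vectors $(\sin\beta\omega_k)_k$ with $\beta\ge\beta_0$ are dense in $[-1,1]^d$ for every $\beta_0$. Their images are dense in a neighborhood of $0\in\R^d$, and so they meet the open cone of every strict ranking.
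\end{proof}

In particular, $r_1$ and $r_2$ have infinitely many interlacing values, which answers \cite[Problem 3]{DB} in the negative. The differences between the row sums at $r_1,\dots,r_d$ are bounded, so these nodes have equal entries in the dominant right eigenvector. The convergence of rankings on digraphs in \cite[Theorem 5.2]{BK15} must therefore be read as a statement about nodes with distinct eigenvector scores.

\begin{cor}\label{cor:table}
The largest number of rankings produced by a standard measure on a connected simple graph, or on a strongly connected digraph, with $n$ nodes is as given in Table \ref{tab}.
\end{cor}
\begin{proof}
The cubic entries follow from Lemma \ref{lem:upper} and Theorem \ref{thm:cubic}, since a simple graph is a symmetric digraph. There are at most $n^n$ rankings of $n$ nodes. By the prime number theorem we can take $d=(1/6-o(1))n$ in Theorem \ref{thm:directed}, which gives $d!=n^{(1/6-o(1))n}$ rankings.
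\end{proof}

\begin{table}[ht]
\caption{Largest number of rankings over the whole parameter range.}\label{tab}
\centering
\begin{tabular}{|l|cc|}\hline
Measure & undirected & directed\\\hline
Katz, resolvent subgraph centrality & $\Theta(n^3)$ & $\Theta(n^3)$\\
total communicability, exponential subgraph centrality & $\Theta(n^3)$ & $n^{\Theta(n)}$\\\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}
Interpolation between degree and eigenvector centrality need not produce rankings that lie between the two. By Theorem \ref{thm:converse}, the two limits can agree on the top $k$ nodes while Katz centrality ranks those nodes in the reverse order throughout $0.5\le\alpha\lambda_1\le0.9$, the range recommended in \cite{BK15}. On the same graph, resolvent subgraph centrality can rank them in the limiting order for every $\alpha$. A large spectral gap does not prevent this. Nor does it prevent a cubic number of rankings in that range, by Theorem \ref{thm:cubic}. A guarantee of stability must use further information, such as the separation between scores.

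Theorem \ref{thm:converse} concerns one function $f$ at a time, and measures based on different functions can constrain each other. If $g(\beta)$ is a score difference for the exponential, then the corresponding difference for the resolvent is $x\int_0^\infty\e^{-x\beta}g(\beta)\,d\beta$, where $x=1/\alpha>\lambda_1$. Laguerre's rule \cite[Part V, Problem 80]{PS} states that a Laplace transform has no more real zeros inside its region of convergence than the original function has sign changes. Two nodes therefore have at most as many interlacing values for the resolvent as for the exponential. This classical fact answers \cite[Problem 4]{DB} affirmatively.

Our results describe the worst case and concern exact rankings. The score differences in the constructions can be extremely small, and we make no claim that real networks behave in this way. The graphs of Theorem \ref{thm:converse} are dense, and we have not estimated their size. For the standard measures, Lemma \ref{lem:upper} shows that an undirected graph needs at least $(k!)^{1/3}$ nodes to display all the rankings of $k$ of them. By Theorem \ref{thm:directed}, a digraph with $O(k)$ nodes suffices for the exponential.

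\section{Related work}\label{sec:rel}
The closest work is that of Deniskin and Benzi \cite{DB}, to whom the upper bounds on interlacing values are due. Their largest reported example has three interlacing values on $60$ nodes. They also observed, using a $2\times2$ rotation, that a \emph{signed} digraph can have infinitely many. Theorem \ref{thm:directed} realizes many independent rotations in an unsigned, strongly connected digraph. Earlier, Bartesaghi et al.\ \cite{Bart} studied interlacing in financial networks and proved finiteness for nodes of an undirected graph with distinct eigenvector centralities. Kloster, Kr\'al' and Sullivan \cite{KKS} gave a graph on $24$ nodes in which degree and eigenvector centrality agree while subgraph centrality reverses their order for intermediate $\beta$. Ballini and Deniskin \cite{BD} showed that interlacing values for the exponential on simple graphs are transcendental.

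For PageRank, Bressan and Peserico \cite{BP} constructed graphs whose top $k$ nodes take all $k!$ orders as the damping factor ranges over an arbitrarily short interval. Theorem \ref{thm:converse} is in the same spirit. It applies to simple undirected graphs and to every $f\in\mathcal P$, and it prescribes the complete sequence of rankings for two measures at once. Control of PageRank rankings through the personalization vector is studied in \cite{CCR}. The effect of the Katz parameter on rankings taken up to a tolerance is considered in \cite{Rehm}.

Several of our tools are standard. The splitting of a double cover into even and odd functions is familiar from the theory of graph lifts \cite{BL}. The freeness of products of quaternions of prime norm underlies the Ramanujan graphs of \cite{LPS}. The bound for integer points on a circle goes back to Jarn\'{\i}k \cite{Jarnik}, and Lemma \ref{lem:saddle} is a uniform version of the saddle point method.

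\section{Conclusions}\label{sec:concl}
For a fixed function with positive coefficients, the top nodes of a simple undirected graph can follow any finite sequence of adjacent swaps between the degree and eigenvector limits. For the four standard measures, the number of rankings is limited by the size of the network. Its maximum is of order $n^3$ in the undirected case, already for bounded degree. On digraphs, the resolvent obeys the same bound, whereas the exponential can produce $n^{\Theta(n)}$ rankings. We have not determined the constants in these estimates. In particular, the exact maximum number of interlacing values in a simple graph of given order remains open.

\end{document}
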